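\documentclass[nofootinbib,aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alph}{\mathcal{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}

\begin{document}

\title{Strong Quantum Minimality of Markov Chains:\\
A Qubit Criterion and the Role of Integer R\'enyi Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum model of a stochastic process is strongly minimal if its memory spectrum majorizes that of every other model. Special processes are known to have no such model. We show that a first-order Markov chain with positive transition probabilities has one if and only if its $q$-machine fits in a qubit. For every alphabet of at least two symbols and every Markov order, binary first-order chains excepted, almost every chain has none. Furthermore, two distinct R\'enyi memories can be minimized together for every finite-state process if and only if both orders lie in $\{2,3,\dots,\infty\}$. These results hold among pure-state models and among all finite-dimensional hidden quantum Markov models.
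\end{abstract}

\maketitle

\section{Introduction}

A device that generates a correlated sequence must carry something from one step to the next, and there are many ways to price what it carries. Among classical predictors the choice of price does not affect the choice of device. The $\epsilon$-machine of computational mechanics \cite{CY,SC} has a state distribution that majorizes that of every other finite predictor. Loomis and Crutchfield, who proved this, called the property \emph{strong minimality} \cite{LC}.

Quantum devices can use less memory \cite{Gu}, and the standard construction is the $q$-machine \cite{MAC,BTG}. Yet the main quantum result of Ref.~\cite{LC} is that one particular chain, the 3-state MBW Process, has no strongly minimal pure-state model. Its only qubit model has more entropy than its $q$-machine.

Liu \emph{et al.} \cite{Liu} then added phases to the $q$-machine and found the same conflict along a curve of three-state chains. In their numerical survey of three-state chains, phases lowered the dimension in at least $17\%$ of cases and the entropy in fewer than $0.5\%$. They expected such effects to become more typical with more states. On the positive side, the $q$-machine is optimal for the two-state Ising chain \cite{Suen}. Sundar \emph{et al.} \cite{Sun} recently gave a majorization bound for two causal states that covers mixed-state and nonunifilar models too. To our knowledge, this work leaves two questions open: which chains have a strongly minimal model, and which measures of memory can conflict?

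Here, we answer the first for first-order chains with positive transition probabilities, and for almost every chain of each finite order. We answer the second for the R\'enyi memories. We begin by showing that the $q$-machine is the only candidate for a strong minimum. For positive first-order chains, it succeeds exactly when its dimension is at most two. At higher orders it almost always fails. Finally, we show that the R\'enyi orders $2,3,\dots,\infty$ never conflict with one another on a finite-state process, and that every other pair of orders conflicts on some Markov chain.

\section{Majorization and quantum models}

A distribution $\mathbf p$ \emph{majorizes} $\mathbf q$ if, for each $k$, the $k$ largest entries of $\mathbf p$ sum to at least as much as the $k$ largest entries of $\mathbf q$. Shorter vectors are padded with zeros. We use two standard facts \cite{MOA}. If $\mathbf p$ majorizes $\mathbf q$ and is not a rearrangement of it, then $\sum p_i^2>\sum q_i^2$. If in addition both are positive and of equal length, then $\prod p_i<\prod q_i$.

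All processes below are stationary and \emph{finite-state}: the alphabet $\Alph$ is finite, and the $\epsilon$-machine is finite and irreducible. Its causal states $\sigma$ have stationary probabilities $\pi_\sigma>0$ and predict words $w$ with probabilities $\Prob(w|\sigma)$.

\begin{Def}[Generator]
A \emph{generator} $\M$ of a process consists of completely positive maps $\mathcal E_x$, $x\in\Alph$, on a finite-dimensional Hilbert space, and a state $\rho$. The sum $\sum_x\mathcal E_x$ preserves the trace and fixes $\rho$, and for $w=x_1\cdots x_\ell$:
\begin{align*}
\Prob(w)=\Tr\mathcal E_w(\rho)~,\qquad
\mathcal E_w=\mathcal E_{x_\ell}\circ\cdots\circ\mathcal E_{x_1}~.
\end{align*}
\end{Def}

These are the hidden quantum Markov models of Ref.~\cite{MBW}. We write $E_w$ for the measurement operator with $\Tr(E_w\,\cdot)=\Tr\mathcal E_w(\cdot)$. The \emph{R\'enyi memory} is:
\begin{align*}
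S_\alpha(\M)=\frac{\log_2\Tr\rho^\alpha}{1-\alpha}~,
\end{align*}
extended by continuity to $\alpha=0,1,\infty$. Thus $S_0=\log_2\rank\rho$, and we call $\rank\rho$ the \emph{dimension} of $\M$.

A \emph{pure-state model} \cite{LC} is a generator with one Kraus operator $K_x$ per symbol and a unique stationary state. That state is a mixture of finitely many pure states $\ket{\eta_s}$, and each $K_x\ket{\eta_s}$ is a multiple of one of them.

\begin{Def}[Strong minimum]
A member of a class of generators of a process is \emph{strongly minimal} if the spectrum of its state $\rho$ majorizes that of every member.
\end{Def}

Throughout, the class of \emph{models} may be taken to be either all generators or all pure-state models. Every result holds under both readings. This is because our lower bounds apply to all generators, while the competitors we construct are pure-state models.

The $q$-machine $\Q$ is the pure-state model that has one state per causal state, with overlaps \cite{MAC,BTG,Liu}:
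\begin{align*}
F_{\sigma\sigma'}=\lim_{\ell\to\infty}\sum_{|w|=\ell}
\sqrt{\Prob(w|\sigma)\Prob(w|\sigma')}~.
\end{align*}
Its stationary state is $\rho_\Q=\sum_\sigma\pi_\sigma\ket{\eta_\sigma}\bra{\eta_\sigma}$.

Our competitors are the phase-enhanced models of Ref.~\cite{Liu}, which we need only for Markov chains. An order-$R$ chain is specified by probabilities $\Prob(x|s)$ for $s\in\Alph^R$. We assume it is irreducible on $\Alph^R$, and call it \emph{positive} if every $\Prob(x|s)>0$. Let $s\cdot x$ denote the last $R$ letters of $sx$.

\begin{Def}[Phase model]
Choose complex amplitudes with $|b(s,x)|^2=\Prob(x|s)$. Let $V$ be the matrix on $\Alph^R$ with $V_{s,s\cdot x}=b(s,x)$ and zeros elsewhere. The \emph{phase model} has states and Kraus operators:
\begin{align*}
\ket{\eta_s}=\sum_{w\in\Alph^R}(V^R)_{sw}\ket w~,\quad
K_x\ket{\eta_s}=b(s,x)\ket{\eta_{s\cdot x}}~.
\end{align*}
\end{Def}

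To see that this is well defined, note that $(V^R)_{sw}$ is the product of the amplitudes met when emitting $w$ from $s$. The overlap $\langle\eta_s|\eta_{s'}\rangle$ is unchanged if we sum over words of length $R+1$, since the final amplitude does not depend on the starting state. Splitting off the first letter gives:
\begin{align*}
\langle\eta_s|\eta_{s'}\rangle=\sum_x\overline{b(s,x)}\,b(s',x)
\langle\eta_{s\cdot x}|\eta_{s'\cdot x}\rangle~.
\end{align*}
So the $K_x$ are well defined and complete on the span of the states. After $R$ steps any memory state is a mixture of the $\ket{\eta_s}$, and it then follows the classical chain. The stationary state is therefore unique and equals $\sum_s\pi_s\ket{\eta_s}\bra{\eta_s}$. Nonnegative amplitudes give $\Q$.

\section{Integer-order minimality of the $q$-machine}

An arbitrary generator need not keep track of causal states. Conditioning on the past supplies them, as observed in Ref.~\cite[App.~A]{Sun}.

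\begin{Lem}[Conditional memories]
\label{lem:cond}
For every generator there are states $\rho_\sigma$ with $\rho=\sum_\sigma\pi_\sigma\rho_\sigma$ and $\Tr(E_w\rho_\sigma)=\Prob(w|\sigma)$. They satisfy $\|\sqrt{\rho_\sigma}\sqrt{\rho_{\sigma'}}\|_1\le F_{\sigma\sigma'}$.
\end{Lem}

\begin{proof}
Let $u$ be the last $\ell$ symbols of the past. By stationarity, the states $\mathcal E_u(\rho)/\Prob(u)$ form a bounded martingale in $\ell$ with mean $\rho$. Its limit predicts each word with the probability conditioned on the entire past. The past almost surely determines the causal state \cite{TC}, and averaging the limit over the pasts in $\sigma$ gives $\rho_\sigma$. The inequality holds because the measurement $\{E_w:|w|=\ell\}$ cannot decrease fidelity.
\end{proof}

Define the set of R\'enyi orders:
\begin{align*}
\mathcal N=\{2,3,4,\dots\}\cup\{\infty\}~.
\end{align*}

\begin{The}[Integer-order minimality]
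\label{thm:int}
For every finite-state process, every generator $\M$ of it, and every $k\in\mathcal N$, we have $S_k(\Q)\le S_k(\M)$.
\end{The}

\begin{proof}
Let $k$ be finite and read indices modulo $k$. By cyclicity of the trace and submultiplicativity of the trace norm:
\begin{align*}
|\Tr(\rho_{\sigma_1}\cdots\rho_{\sigma_k})|
&=\Big|\Tr\prod_{j=1}^k\sqrt{\rho_{\sigma_j}}\sqrt{\rho_{\sigma_{j+1}}}\Big|\\
&\le\prod_{j=1}^kF_{\sigma_j\sigma_{j+1}}~.
\end{align*}
Multiplying by $\pi_{\sigma_1}\cdots\pi_{\sigma_k}$ and summing gives $\Tr\rho^k\le\Tr\rho_\Q^k$. Letting $k\to\infty$ gives the last case.
\end{proof}

This argument has two close precedents. Wei and Sikora proved the $k=2$ bound for a single round of measurements on a bipartite state \cite{WS}. And it is classical that entrywise domination of matrices controls the Schatten $p$-norm when $p$ is an even integer. Peller and Simon showed that it fails to do so for all other finite $p\ge1$; see Ref.~\cite{Simon}. The correspondence is $p=2k$.

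\begin{Cor}[Only candidate]
\label{cor:only}
A finite-state process has a strongly minimal model if and only if its $q$-machine is strongly minimal.
\end{Cor}

\begin{proof}
A strongly minimal model majorizes $\Q$. By Theorem~\ref{thm:int} its purity $\Tr\rho^2$ is no larger than that of $\Q$. So the two spectra coincide.
\end{proof}

To rule out a strong minimum, it now suffices to find one model that $\Q$ does not majorize. For positive chains, we can also identify the spectrum of every minimizer of $S_2$.

\begin{Lem}[Rigidity]
\label{lem:rigid}
If a generator $\M$ of a positive order-$R$ chain has $S_2(\M)=S_2(\Q)$, then it has the spectrum of $\Q$.
\end{Lem}

\begin{proof}
Equality in Theorem~\ref{thm:int} requires $\Tr(\rho_\sigma\rho_{\sigma'})=F_{\sigma\sigma'}^2$ for all pairs. Taking $\sigma=\sigma'$ shows that $\rho_\sigma=\ket{\psi_\sigma}\bra{\psi_\sigma}$ is pure. For $|w|=R$, the vector $v_{\sigma w}=E_w^{1/2}\ket{\psi_\sigma}$ has norm $\sqrt{\Prob(w|\sigma)}>0$, and:
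\begin{align*}
\Big|\sum_w\langle v_{\sigma w}|v_{\sigma'w}\rangle\Big|
=F_{\sigma\sigma'}=\sum_w\|v_{\sigma w}\|\|v_{\sigma'w}\|~.
\end{align*}
So $v_{\sigma w}$ and $v_{\sigma'w}$ are parallel for each $w$, and all terms on the left have the same argument. Fix one word $w_0$, and choose the phases of the $\ket{\psi_\sigma}$ to make all $v_{\sigma w_0}$ positive multiples of one vector. Then $\langle\psi_\sigma|\psi_{\sigma'}\rangle=F_{\sigma\sigma'}$.
\end{proof}

\section{Strong minimality and the qubit criterion}

Consider a positive first-order chain, and set:
\begin{align*}
A_{ix}=\sqrt{\pi_i\,\Prob(x|i)}~.
\end{align*}
Write $|B|$ for the matrix of absolute values of the entries of $B$. Phase models correspond to complex matrices with $|B|=A$, and the memory spectrum consists of the squared singular values $\varsigma_1(B)^2\ge\varsigma_2(B)^2\ge\cdots$. In particular, $\Q$ has dimension $\rank A$.

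For the 3-state MBW Process, $A$ is proportional to the matrix with $2$ on the diagonal and $1$ elsewhere. Negating the off-diagonal entries lowers the rank from three to two, and this gives the qubit model of Ref.~\cite{LC}. Many chains admit no such drop in rank. What always survives is an increase in the weight of the two leading eigenvalues.

\begin{Lem}[Rank-two instability]
\label{lem:two}
If $A$ has positive entries and rank at least three, then some complex $B$ with $|B|=A$ satisfies:
\begin{align*}
\varsigma_1(B)^2+\varsigma_2(B)^2>\varsigma_1(A)^2+\varsigma_2(A)^2~.
\end{align*}
\end{Lem}

\begin{proof}
Suppose not. Let $L$ be a real rank-two truncation of the singular value decomposition of $A$, and let $W=A-L\neq0$. Then $W$ annihilates the row space of $L$. That space contains the Perron vector $v>0$ of $A^\top A$. Using the Frobenius norm, define:
\begin{align*}
d(L')=\big\|A-|L'|\big\|^2=\min_{|B|=A}\|B-L'\|^2~.
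\end{align*}
Since $\|B\|=\|A\|$, our supposition and the Eckart--Young theorem give $d(L')\ge\|A-L\|^2$ for every complex $L'$ of rank at most two. Taking $L'=L$ shows that $L$ has no negative entry. Hence $L$ minimizes $d$ among such matrices.

Nor does $L$ have a zero entry. If $L_{ix}=0$, add $tv^\top$ to row $i$ to obtain $L_t$, which has rank at most two. For small $t\ne0$:
\begin{align*}
d(L_t)+d(L_{-t})-2d(L)\le2t^2\|v\|^2-4A_{ix}v_x|t|<0~,
\end{align*}
contradicting minimality.

The positive vectors in the row space of $L$ form an open planar sector containing all rows of $L$. Choose independent vectors $b$ and $b'$ in this sector so that every row lies strictly between them. Each row is then a combination of $b$ and $b'$ with positive coefficients. With $t_x=b'_x/b_x$, we can write:
\begin{align*}
L_{ix}=a_ib_x(s_i+t_x)~,\qquad a_i,b_x,s_i,t_x>0~.
\end{align*}
For real vectors $y$ and $z$, the matrix:
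\begin{align*}
L'_{ix}=a_ib_x\big[s_i+t_x+\mathrm i\varepsilon(y_i+z_x)\big]
\end{align*}
has rank at most two. Expanding its moduli gives:
\begin{align*}
d(L')=d(L)-\varepsilon^2\sum_{i,x}\omega_{ix}(y_i+z_x)^2+O(\varepsilon^4)~,
\end{align*}
where $\omega_{ix}=W_{ix}a_ib_x/(s_i+t_x)$. So the quadratic form $\sum\omega_{ix}(y_i+z_x)^2$ is negative semidefinite. Its diagonal coefficients $r_i=\sum_x\omega_{ix}$ and $c_x=\sum_i\omega_{ix}$ are therefore nonpositive. But:
\begin{align*}
\sum_is_ir_i+\sum_xt_xc_x=\sum_{i,x}a_iW_{ix}b_x=0~,
\end{align*}
because $Wb=0$. Thus every diagonal coefficient vanishes. A semidefinite form with zero diagonal is zero, so $\omega=0$ and $W=0$. This is a contradiction.
\end{proof}

The last step has a counterpart in rigidity theory, where separating the two parts of a complete bipartite framework obstructs semidefinite stresses \cite{CG}.

\begin{The}[Qubit criterion]
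\label{thm:qubit}
A positive first-order Markov chain has a strongly minimal quantum model if and only if:
\begin{align*}
\rank\big(\sqrt{\Prob(x|i)}\big)_{i,x}\le2~,
\end{align*}
that is, if and only if its $q$-machine has dimension at most two.
\end{The}

\begin{proof}
Suppose the rank is at most two. By Theorem~\ref{thm:int} with $k=\infty$, no generator has a larger leading eigenvalue than $\Q$. The two leading eigenvalues of $\Q$ sum to one. So $\Q$ majorizes every generator.

If the rank is at least three, Lemma~\ref{lem:two} provides a phase model that $\Q$ does not majorize. Corollary~\ref{cor:only} completes the proof.
\end{proof}

The counterexample of Ref.~\cite{LC} is a special case, which now holds among all generators. The criterion also shows that strong minimality does not survive taking products. Every positive binary chain with memory has a strongly minimal model. Two such chains run independently have rank four, and so have none.

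Positivity cannot be dropped. For the period-three process, Lemma~\ref{lem:cond} makes the three states $\rho_\sigma$ orthogonal. Its three-dimensional $q$-machine therefore majorizes every generator.

\section{Generic weak minimality}

At higher Markov order, each phase affects several cuts between past and future, so Lemma~\ref{lem:two} no longer applies. The determinant takes its place. Consider an order-$R$ chain on $n\ge2$ symbols. For each $u\in\Alph^{R-1}$, define $n\times n$ matrices:
\begin{align*}
(A_u)_{ax}=\sqrt{\Prob(x|au)}~,\qquad(B_u)_{ax}=b(au,x)~.
\end{align*}
After permuting rows and columns, $V$ is the direct sum of the $B_u$. A phase model, regarded as acting on $\mathbb C^{\Alph^R}$, therefore has:
\begin{align}
\det\rho=\prod_{s\in\Alph^R}\pi_s\prod_{u\in\Alph^{R-1}}|\det B_u|^{2R}~.
\label{eq:det}
\end{align}

We use the Camion--Hoffman theorem \cite{CH}; see also Ref.~\cite[Thm.~4.6]{GG}. For a square nonnegative matrix $A$, it says that every complex $B$ with $|B|=A$ is nonsingular if and only if $PAD$ is strictly diagonally dominant by rows, for some permutation matrix $P$ and positive diagonal matrix $D$.

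\begin{The}[Generic weak minimality]
\label{thm:generic}
Let $n\ge2$, $R\ge1$, and $(n,R)\ne(2,1)$. Suppose a positive order-$R$ chain on $n$ symbols has $\det A_u\ne0$ for all $u$. Then:
\begin{enumerate}
\item The chain has no strongly minimal quantum model.
\item If $n\ge3$, there is an $\alpha_0>0$ such that, for every $0<\alpha<\alpha_0$, no model minimizes both $S_2$ and $S_\alpha$.
\end{enumerate}
The hypotheses hold on an open set of full Lebesgue measure in the space of transition probabilities.
\end{The}

\begin{proof}
By Eq.~\eqref{eq:det}, $\Q$ has dimension $n^R$.

First let $n\ge3$ and fix $u$. We claim that some $B_u$ has $|\det B_u|<|\det A_u|$. This is clear if some $B_u$ is singular. Otherwise, by the Camion--Hoffman theorem, permuting rows and positively rescaling rows and columns turns $A_u$ into $I+N$. Here $N$ has zero diagonal, positive off-diagonal entries, and row sums below one. The matrix $I-N$ corresponds to a choice of signs in $A_u$, and:
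\begin{align*}
\ln\frac{\det(I+N)}{\det(I-N)}=2\sum_{k\text{ odd}}\frac{\Tr N^k}{k}>0~,
\end{align*}
since $\Tr N^3>0$. This proves the claim.

Keeping the other blocks unchanged gives a phase model with $\det\rho<\det\rho_\Q$. If $\det\rho=0$, it has smaller dimension than $\Q$. If not, both models obey:
\begin{align*}
\Tr\rho^\alpha=n^R+\alpha\ln\det\rho+O(\alpha^2)~.
\end{align*}
In either case it has smaller $S_\alpha$ than $\Q$ for all small $\alpha>0$. Corollary~\ref{cor:only} gives the first statement and Lemma~\ref{lem:rigid} gives the second.

Now let $\Alph=\{0,1\}$ and $R\ge2$. With $s_R$ the last letter of $s$, choose:
\begin{align*}
b(s,x)=(-1)^{s_Rx}\sqrt{\Prob(x|s)}~.
\end{align*}
If $s=au$, then $s_R$ is a letter of $u$. So each $B_u$ differs from $A_u$ only by column signs, and $\det\rho=\det\rho_\Q$. Overlaps with $s_R=s'_R$ equal those of $\Q$. For $s_R\neq s'_R$:
\begin{align*}
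\langle\eta_s|\eta_{s'}\rangle=\sum_{|w|=R}(-1)^{w_1}\sqrt{\Prob(w|s)\Prob(w|s')}~,
\end{align*}
which is strictly smaller in modulus than the overlap in $\Q$. Hence $\Tr\rho^2<\Tr\rho_\Q^2$. The two spectra are positive and different, yet have equal products, so neither majorizes the other. Corollary~\ref{cor:only} applies again.

Finally, $\det A_u$ is real-analytic on the connected set of positive transition probabilities. It is nonzero when $A_u$ is near the identity, so its zero set has measure zero.
\end{proof}

There is no tension with the rarity of entropic advantage reported in Ref.~\cite{Liu}. The $q$-machine can fail to majorize a competitor and still have the smaller von Neumann entropy.

\section{Conflicts between R\'enyi orders}

We next fix the measures of memory and let the process vary. We start with the conflict between dimension and entropy. In Ref.~\cite{LC} the qubit model stores $1$ bit, against about $0.61$ bit for $\Q$. The gap can in fact be as large as the dimension allows.

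\begin{The}[Maximal gap]
\label{thm:gap}
Let $d\ge2$, $\beta\in(0,\infty]$, and $\xi>0$. There is a first-order Markov chain such that:
\begin{enumerate}
\item The least dimension of a generator is $d$, and a pure-state model attains it.
\item Every generator of dimension $d$ has $S_\beta=\log_2d$.
\item $S_\beta(\Q)<\xi$.
\end{enumerate}
\end{The}

\begin{proof}
Let $U$ be the Fourier matrix on $\mathbb C^d$. Choose orthonormal bases $\{\ket{b,j}\}_{j=1}^d$, for $b=0,\dots,J$, whose projectors span the Hermitian matrices. Let basis $0$ be the standard one, and let $\ket{1,j}=U\ket{0,j}$. Choose basis $J\ge2$ generically, so that $\bra{J,j}U\ket{b,l}$ and $\bra{b,l}U\ket{J,j}$ are nonzero for all $b<J$ and all $j,l$.

The symbols are the pairs $(b,j)$. With weights $w_0=1-\delta$ and $w_b=\delta/J$ for $b\ge1$, take Kraus operators $\sqrt{w_b}\,U\ket{b,j}\bra{b,j}$. This pure-state model has stationary state $I/d$. It generates the irreducible chain:
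\begin{align*}
T_{(a,l),(b,j)}=w_b\,|\bra{b,j}U\ket{a,l}|^2~,
\end{align*}
with $\pi_{(b,j)}=w_b/d$. Since the projectors span, $\rank T=d^2$.

Take any generator, of dimension $r$. Let $\rho_y$ be its state conditioned on the last symbol being $y$, and compress the operators $E_x$ to the support of $\rho$. Then $T_{yx}=\Tr(\rho_yE_x)$, so $r^2\ge d^2$. (This is the usual rank bound; cf.\ Ref.~\cite{RE}.)

If $r=d$, both $\{\rho_y\}$ and $\{E_x\}$ span the Hermitian matrices on that support. Every linear relation among the rows of $T$ then holds among the $\rho_y$. Likewise, every relation among its columns holds among the $E_x$.

The columns $(1,j)$ sum to $w_1$ times the sum of all columns, so $\{E_{(1,j)}/w_1\}_j$ is a measurement. It perfectly distinguishes the $d$ states $\rho_{(0,j)}$, which must therefore be pure and orthogonal. The uniform average of the rows $(0,j)$ equals $\pi$, as does the $\pi$-weighted average of all rows. Hence $\rho=\sum_j\rho_{(0,j)}/d=I/d$.

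In $\Q$, the $d$ states labeled $(0,j)$ have total probability $1-\delta$. Each has squared overlap $1-\delta$ with the uniform superposition of the symbols $(0,l)$. So the leading eigenvalue of $\rho_\Q$ is at least $(1-\delta)^2$. The dimension of $\Q$ is at most $d(J+1)$, and so $S_\beta(\Q)\to0$ as $\delta\to0$.
\end{proof}

Separating two positive orders is more delicate. Neither need be minimized by $\Q$, and we must control competitors of arbitrarily large dimension. The Appendix does this for chains built around a cycle. Their best models are governed by a single phase accumulated around the cycle, and the best value of that phase depends on the R\'enyi order.

\begin{The}[Compatible orders]
\label{thm:pairs}
Let $\alpha,\beta\in[0,\infty]$ be distinct. The following are equivalent:
\begin{enumerate}
\item Every finite-state process has a quantum model that minimizes both $S_\alpha$ and $S_\beta$.
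\item Every irreducible first-order Markov chain has such a model.
\item Both $\alpha$ and $\beta$ belong to $\mathcal N$.
\end{enumerate}
\end{The}

\begin{proof}
Theorem~\ref{thm:int} shows that the third statement implies the first, and the first implies the second. Suppose the third fails. If one of the orders is zero, Theorem~\ref{thm:gap} with $d=2$ and $\xi=1$ refutes the second statement. If both are positive, the Appendix gives a chain for which every generator is strictly beaten by a phase model in $S_\alpha$ or in $S_\beta$.
\end{proof}

The same construction makes many orders conflict at once.

\begin{Cor}[Many weak minima]
\label{cor:many}
For any finite set of orders in $(0,2)$, there is a first-order Markov chain with three causal states for which no model minimizes $S_\alpha$ at two of these orders.
\end{Cor}

\section{Concluding remarks}

Comparing each model with the $q$-machine reduces strong minimality to a question about one spectrum. Among pure-state models, and equally among all finite-dimensional generators, we found:
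\begin{enumerate}
\item A positive first-order chain has a strong minimum exactly when its $q$-machine fits in a qubit.
\item Apart from binary first-order chains, almost every chain of a given order on a given alphabet of two or more symbols has no strong minimum.
\item The R\'enyi memories of orders $2,3,\dots,\infty$ share a minimizer for every finite-state process. No other pair of orders does.
\end{enumerate}
The first two results make the phenomenon discovered in Ref.~\cite{LC} the rule for Markov chains. The third identifies the part of classical strong minimality that survives in the quantum setting.

Several cases remain open. We have not classified chains with forbidden transitions, or the measure-zero set of positive higher-order chains that Theorem~\ref{thm:generic} omits. It is natural to ask whether the qubit criterion holds on that set too. For processes of infinite Markov order, Corollary~\ref{cor:only} still identifies the only candidate, but deciding whether it succeeds will need other competitors.

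\appendix

\section{Separating two positive orders}

Here we complete Theorem~\ref{thm:pairs} and prove Corollary~\ref{cor:many}. Expanding a trace in closed walks is familiar from the matrix domination problem \cite{Simon}. The added work is to control mixed-state generators and to separate the optimizers of two orders.

\subsection{The chain}

Fix $m\ge3$ and $\kappa>0$, and let $\varepsilon>0$ be small. The symbols are $a_i$, $b_i$, and $c_i$ for $i\in\mathbb Z_m$. Each symbol with index $i$ leads to causal state $i$. From state $i$, the chain emits:
\begin{itemize}
\item each of $b_i$ and $b_{i-1}$ with probability $\varepsilon$;
\item each $c_j$ with probability $\kappa\varepsilon^{m-1}/m$; and
\item $a_i$ with the remaining probability.
\end{itemize}
This chain is irreducible, and $\pi_i=1/m$ by symmetry. Put $\nu=\varepsilon+\kappa\varepsilon^{m-1}$, so that $F_{ij}\le\nu$ for $i\ne j$.

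For $0<\alpha<\infty$, let $f(x)=x^\alpha/[\alpha(\alpha-1)]$, or $f(x)=x\ln x$ when $\alpha=1$. Then $f(0)=0$ and $f''(x)=x^{\alpha-2}$. Minimizing $S_\alpha$ is the same as maximizing:
\begin{align*}
\Phi_\alpha(\M)=\Tr f(m\rho)~.
\end{align*}
By Jensen's inequality, $\Phi_\alpha(\Q)\ge mf(1)$. Below, implied constants and the required smallness of $\varepsilon$ depend only on $\alpha$, $m$, and $\kappa$. They do not depend on the generator or its dimension.

Given a generator, split off a leading eigenvector from each conditional state:
\begin{align*}
\rho_i=\ket{\psi_i}\bra{\psi_i}+\tau_i~,\qquad\tau_i\ge0~,\quad\tau_i\ket{\psi_i}=0~.
\end{align*}
Set $\delta_i=\Tr\tau_i=1-\langle\psi_i|\psi_i\rangle$ and $\delta=\sum_i\delta_i$. Let $G^0$ be the Gram matrix of the $\ket{\psi_i}$, and let $G=G^0+\operatorname{diag}(\delta_i)$. Then $G$ has unit diagonal.

We have $\bra{\psi_i}E_x\ket{\psi_i}\le\Prob(x|i)$. Inserting $\sum_xE_x=I$ and using the Cauchy--Schwarz inequality gives, for $i\ne j$:
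\begin{align}
G_{ij}=\varepsilon Z_{ij}+\kappa\varepsilon^{m-1}C_{ij}~.
\label{eq:G}
\end{align}
The Hermitian matrix $Z$ comes from the symbols $b_i$. Its only possibly nonzero entries are $Z_{i,i+1}=z_i$ and their conjugates, with $|z_i|\le1$. The matrix $C$ comes from the symbols $c_j$. It is positive semidefinite, with $C_{ii}\le1$.

Conversely, consider phase models whose amplitudes depend only on the causal state and the emitted symbol. They realize every choice with $|z_i|=1$ and $C=vv^\dagger$, $|v_i|=1$. For these models $\Phi_\alpha=\Tr f(G)$.

\subsection{Reduction to a Gram matrix}

\begin{Lem}[Mixed states do not help]
\label{lem:mixed}
For small $\varepsilon$, every generator with $\Phi_\alpha(\M)\ge mf(1)$ satisfies $\Phi_\alpha(\M)\le\Tr f(G)$ and $\|m\rho\|_\infty\le\|G\|_\infty+O(\varepsilon^2)$.
\end{Lem}

\begin{proof}
We first show that $\delta=O(\varepsilon)$. Let $\mu$ range over the nonzero eigenvalues of $m\rho=\sum_i\rho_i$. Theorem~\ref{thm:int} gives $\mu\le\Lambda:=1+m\nu$. Since $\Tr\rho_i^2\le1-\delta_i$, and $\Tr(\rho_i\rho_j)\le\nu^2$ for $i\neq j$:
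\begin{align*}
\sum\mu^2\le m-\delta+m^2\nu^2~.
\end{align*}
The function $g(x)=f(x)/x$ has derivative $x^{\alpha-2}/\alpha>0$, which is bounded away from zero on $[1/2,2]$. So there is a constant $c>0$ with $g(\Lambda)-g(\mu)\ge c(\Lambda-\mu)$ whenever $0<\mu\le\Lambda$ and $1\le\Lambda\le2$. Consequently:
\begin{align*}
mg(1)\le\sum\mu g(\mu)\le mg(\Lambda)-c(\delta-m^2\nu^2)~.
\end{align*}
Hence $\delta=O(\varepsilon)$. We may assume that $\delta\le1/4$ and $G^0\ge I/2$.

Write $m\rho=X+\tau$, where $X=\sum_i\ket{\psi_i}\bra{\psi_i}$ and $\tau=\sum_i\tau_i$. The nonzero eigenvalues of $X$ are those of $G^0$. So the projector $\Pi$ onto its range obeys $\Pi\le2X$.

Let $Y_j$ be the sum of the $E_x$ with $\Prob(x|j)>0$. A unit vector $\ket\phi$ in the support of $\rho_j$ satisfies $Y_j\ket\phi=\ket\phi$. For $i\ne j$ it follows that:
\begin{align*}
|\langle\psi_i|\phi\rangle|^2\le\bra{\psi_i}Y_j^2\ket{\psi_i}
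\le\bra{\psi_i}Y_j\ket{\psi_i}\le\nu~.
\end{align*}
Together with $\tau_i\ket{\psi_i}=0$, this gives $\Tr(\Pi\tau)\le2m\nu\delta$.

Next, since $(\Pi-\Pi^\perp)\tau(\Pi-\Pi^\perp)\ge0$:
\begin{align*}
X\le m\rho\le(X+2\Pi\tau\Pi)\oplus2\Pi^\perp\tau\Pi^\perp~.
\end{align*}
The first block on the right has eigenvalues at least $1/2$, and the second has eigenvalues at most $1/2$. By Weyl's monotonicity theorem, the $m$ largest eigenvalues of $m\rho$ exceed the corresponding eigenvalues of $G^0$ by nonnegative amounts, whose total $t$ obeys:
\begin{align*}
t\le2\Tr(\Pi\tau)\le4m\nu\delta~.
\end{align*}
As $t=O(\varepsilon^2)$ and $G^0\le G$, this proves the bound on $\|m\rho\|_\infty$.

The remaining eigenvalues sum to $\delta-t\le1/4$. Each satisfies $f(\mu)\le\mu f'(1/4)$ by convexity. Therefore:
\begin{align*}
\Phi_\alpha(\M)&\le\Tr f(G^0)+tf'(m)+(\delta-t)f'(1/4)\\
&\le\Tr f(G^0)+\delta f'(1/2)\\
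&\le\Tr f(G)~.
\end{align*}
The second line holds for small $\varepsilon$, because $t\le4m\nu\delta$ and $f'(1/4)<f'(1/2)$. The third holds because passing from $G^0$ to $G$ raises eigenvalues, each at least $1/2$, by a total of $\delta$.
\end{proof}

\subsection{Reduction to one phase}

Expand $\Tr f(G)$ about $G=I$, using $f^{(k)}(1)=\prod_{j=2}^{k-1}(\alpha-j)$. The linear term vanishes. By Eq.~\eqref{eq:G}, up to errors $O(\varepsilon^{m+1})$:
\begin{align*}
\Tr(G-I)^2&=2\varepsilon^2\sum_i|z_i|^2+2\kappa\varepsilon^m\Tr(ZC)~,\\
\Tr(G-I)^k&=\varepsilon^k\Tr Z^k~,\qquad3\le k\le m~.
\end{align*}
Now $\Tr Z^k$ is a sum over closed walks on the cycle. Walks that do not wind contribute monomials in the $|z_i|^2$. Winding walks first occur at $k=m$, where they contribute $2m\operatorname{Re}\prod_iz_i$. Define:
\begin{align*}
D=\sum_i(1-|z_i|^2)~,\quad
h_\alpha=\frac{2}{(m-1)!}\prod_{j=2}^{m-1}(\alpha-j)~.
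\end{align*}
We obtain:
\begin{align}
\Tr f(G)={}&\Phi^0_\alpha-\varepsilon^2[1+O(\varepsilon)]D+O(\varepsilon^{m+1})\nonumber\\
&+\varepsilon^m\Big[\kappa\Tr(ZC)+h_\alpha\operatorname{Re}\prod_iz_i\Big]~,
\label{eq:expand}
\end{align}
where $\Phi_\alpha^0$ depends on $\varepsilon$ but not on the generator.

Replace each $z_i$ by $\hat z_i=z_i/|z_i|$, or by $1$ if $z_i=0$. This changes $Z$, and the last bracket in Eq.~\eqref{eq:expand}, by $O(D)$. Write $\prod_i\hat z_i=e^{\mathrm i\theta}$ with $\theta\in[-\pi,\pi]$. Note that $\theta$ is determined by the generator, independently of $\alpha$.

The resulting matrix $\hat Z$ is conjugate, by a diagonal unitary, to the circulant matrix with all $\hat z_i=e^{\mathrm i\theta/m}$. Its largest eigenvalue is $2\cos(\theta/m)>0$, with an eigenvector $v$ whose entries have modulus one. Thus $\Tr(\hat ZC)\le2m\cos(\theta/m)$, with equality for $C=vv^\dagger$. Put:
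\begin{align*}
u_\alpha(\theta)=2\kappa m\cos(\theta/m)+h_\alpha\cos\theta~.
\end{align*}
For each $\theta$ there is then a phase model with:
\begin{align*}
\Phi_\alpha=\Phi_\alpha^0+\varepsilon^mu_\alpha(\theta)+O(\varepsilon^{m+1})~.
\end{align*}

Suppose no phase model has smaller $S_\alpha$ than the generator $\M$. Then $\Phi_\alpha(\M)\ge\Phi_\alpha(\Q)\ge mf(1)$, and Lemma~\ref{lem:mixed} and Eq.~\eqref{eq:expand} give:
\begin{align*}
\Phi_\alpha(\M)\le\Phi_\alpha^0-\tfrac12\varepsilon^2D+\varepsilon^mu_\alpha(\theta)+O(\varepsilon^{m+1})~.
\end{align*}
Comparing with the phase model at a maximizer of $u_\alpha$, we conclude that:
\begin{align}
u_\alpha(\theta)\ge\max u_\alpha-O(\varepsilon)~,\qquad D=O(\varepsilon)~.
\label{eq:opt}
\end{align}

\subsection{Choosing the cycle}

Let $\alpha\ne\beta$ be positive, and assume without loss of generality that $\alpha\notin\mathcal N$. No factor of $h_\alpha$ vanishes, and its sign alternates with $m$ once $m>\alpha$. So $h_\alpha<0$ for all large $m$ of one parity.

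If $\beta$ is finite, one of these $m$ also has $h_\beta\ne h_\alpha$. Otherwise, dividing the equalities at $m+2$ and $m$ would give:
\begin{align*}
(\alpha-m)(\alpha-m-1)=(\beta-m)(\beta-m-1)
\end{align*}
for infinitely many $m$, forcing $\alpha=\beta$. Fix such an $m$, or any $m$ with $h_\alpha<0$ if $\beta=\infty$. Then fix $0<\kappa<-mh_\alpha/2$.

Since $u_\alpha''(0)=-2\kappa/m-h_\alpha>0$, the point $0$ does not maximize $u_\alpha$. Since $u_\alpha$ is even and $u_\alpha'(\pi)=-2\kappa\sin(\pi/m)<0$, neither do the points $\pm\pi$. Every maximizer of $u_\alpha$ on $[-\pi,\pi]$ is therefore an interior point with $\sin\theta\ne0$.

Suppose that, along a sequence $\varepsilon\to0$, there are generators that no phase model beats in either $S_\alpha$ or $S_\beta$. Pass to a subsequence on which their phases converge to some $\theta_*$. By Eq.~\eqref{eq:opt}, $\theta_*$ maximizes $u_\alpha$.

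If $\beta$ is finite, then $\theta_*$ also maximizes $u_\beta$. Both derivatives vanish there, so $(h_\alpha-h_\beta)\sin\theta_*=0$. This is a contradiction.

If $\beta=\infty$, Lemma~\ref{lem:mixed}, Eq.~\eqref{eq:G}, and $D=O(\varepsilon)$ give:
\begin{align*}
\|m\rho\|_\infty\le1+2\varepsilon\cos(\theta/m)+O(\varepsilon^2)~.
\end{align*}
But $\|m\rho_\Q\|_\infty\ge1+2\varepsilon$, and $\Q$ does not beat these generators in $S_\infty$. So $\theta_*=0$, which is again a contradiction.

Thus, for all sufficiently small $\varepsilon$, every generator is strictly beaten by a phase model in $S_\alpha$ or in $S_\beta$. This completes Theorem~\ref{thm:pairs}.

For Corollary~\ref{cor:many}, take $m=3$. Then $h_\alpha=\alpha-2$ is negative and injective on $(0,2)$. One sufficiently small $\kappa$, followed by one sufficiently small $\varepsilon$, serves for all pairs from the given finite set. \hfill$\square$

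\end{document}
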